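# Why Separated Spectra Are Least Favorable: A Maximum Principle for Covariance Estimation under Geodesic and Divergence Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

The classical minimax estimator of a Gaussian covariance matrix reweights the columns of a Cholesky factor, and therefore depends on the coordinates. Krishnamoorthy and Gupta conjectured that it remains minimax when the same weights are applied to the ordered sample eigenvalues. Outside the Kullback–Leibler losses, we know of no proof beyond dimension two. We start from a principle that Haas et al. use for deep Jacobians: under spectral separation, an eigendecomposition degenerates into a Cholesky factorization. The conjecture then says that a fully separated population spectrum is the worst case. We prove this by showing that the risk is subharmonic in the population precision matrix. With $n$ observations in dimension $p$, the conjecture follows for the geodesic (Fisher–Rao) loss, and for all mixtures of Rényi divergences of order in $(0,1)$, whenever $n\ge p+\sqrt{3p}$. An exterior-power argument proves it for the Hellinger loss and the other $\alpha$-divergences, $0<\alpha<1$, for all $n\ge p$. For the quadratic loss on the precision matrix, we show that the conjecture is false in high dimension.

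## 1 Introduction

Sample eigenvalues are more dispersed than population eigenvalues. A simple correction multiplies the $i$-th largest by a constant $d_i$ that increases with $i$. The resulting estimator does not depend on the coordinates, but its risk depends on the unknown spectrum in a complicated way. Which spectrum makes this risk largest, and is the largest value the minimax one?

The question is easy if the weights act on Cholesky columns instead. The risk is then constant, and the best weights give a minimax estimator (James & Stein, 1961). Under Stein's loss, moving these weights to the eigenvalues can only lower the risk (Dey & Srinivasan, 1985). Krishnamoorthy & Gupta (1989) proposed the same transfer for other losses and conjectured that it preserves minimaxity. Perron (1997) states the conjecture for general invariant losses. The proof for Stein's loss uses an unbiased estimate of the risk, which exists because that loss is linear in the estimator up to a determinant. The geodesic, Rényi and Hellinger losses do not have this form.

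We approach the conjecture through the alignment theorem of Haas et al. (2026). It describes a matrix $\Sigma^{1/2}C\Sigma^{1/2}$, with $\Sigma$ diagonal and strongly separated, by the Cholesky factor of $C$. A sample covariance matrix has this form, so the two estimators have the same risk in the separated limit. Our task is to compare an arbitrary spectrum with that limit. We (i) extend the risk continuously to spectra made of infinitely separated clusters; (ii) prove an exact differential identity for the risk; and (iii) deduce that a maximizer cannot contain a cluster of two or more eigenvalues. This gives exact minimaxity at finite sample size, without an unbiased risk estimate.

## 2 Related Works

**The Krishnamoorthy–Gupta conjecture.** The original proposal concerns the precision matrix under entropy and quadratic losses. Perron (1997) gave counterexamples showing that some hypothesis on the loss is needed, along with positive results for $p=2$. Sheena (2002) treated Stein's and quadratic losses for $p=2$, and Sheena (2003) treated the entropy loss for $p=3$. Takemura (1984) obtained a different equivariant minimax estimator by averaging over the orthogonal group. We keep the eigenvalue estimator and treat families of losses in every dimension.

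**Spectral separation and alignment.** Haas et al. (2026, Theorems 6.1 and D.1) prove alignment using exterior powers, and anticipate a version for clustered spectra. For Wishart matrices, the separated limit was found earlier by Takemura & Sheena (2005), who used it to study tail minimaxity. A block version is due to Sheena & Takemura (2006). Proposition 5.2 is a variant of these results. What is new here is that the limit bounds the risk at every finite spectrum.

**Geometric and divergence losses.** Smith (2005) derived Cramér–Rao bounds for the geodesic loss. Donoho et al. (2018) and Ledoit & Wolf (2021) found asymptotically optimal eigenvalue corrections for many losses. Our minimaxity results are exact, and they compare against all estimators.

**Wishart calculus.** Our integrations by parts are in the tradition of Stein and of Haff (1979). The operator in Theorem 6.2 has the form of the generator of a Wishart process (Bru, 1991), with a dimension parameter that is usually negative. We use only its ellipticity.

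## 3 Overview and Notations

We observe $S\sim W_p(n,\Sigma)$, with $n\ge p\ge2$. We write $S=LL^\top$ for its Cholesky factorization, and $S=H\Lambda H^\top$ with $H$ orthogonal and $\Lambda=\mathrm{diag}(l_1>\dots>l_p)$.

The letter $T$ denotes the Cholesky factor of a $W_p(n,I)$ matrix, and $T_k$ is its leading $k\times k$ block. The entries of $T$ are independent, with $T_{ii}^2\sim\chi^2_{n-i+1}$ and $T_{ij}\sim\mathcal N(0,1)$ for $i>j$.

**Estimators and baseline.** Section 4 defines the estimators and the losses, and recalls the minimax value (Proposition 4.3).

**The separated limit.** Section 5 describes the estimator when population eigenvalues separate (Proposition 5.2).

**The worst case.** Section 6 states the risk identity (Theorem 6.2) and our main result (Theorem 6.3).

**Minimaxity.** Section 7 proves the conjecture for our two families of losses (Corollary 7.1) and disproves it for the quadratic precision loss (Theorem 7.2).

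Section 8 tests two formulas on solvable cases. All proofs are in Appendices A–E.

## 4 Triangular and Spectral Estimators

An *invariant loss* is a symmetric function $\mathcal L$ of the eigenvalues $x_1,\dots,x_p$ of $\Sigma^{-1}\hat\Sigma$. We also write it as $\mathcal L(\Sigma^{-1}\hat\Sigma)$. This covers estimation of the precision matrix by $\hat\Sigma^{-1}$.

**Definition 4.1 (Estimators).** For $d\in(0,\infty)^p$ and $D=\mathrm{diag}(d)$, the *triangular* and *spectral* estimators are
$$\hat\Sigma^\triangle_d=LDL^\top,\qquad \hat\Sigma^\circ_d=H\,\mathrm{diag}(d_il_i)\,H^\top .$$
Their risks are
$$R_d^\triangle=\mathbb E\,\mathcal L(DT^\top T),\qquad R^\circ_d(\Sigma)=\mathbb E\,\mathcal L(DG),\qquad G:=\Lambda^{1/2}H^\top\Sigma^{-1}H\Lambda^{1/2}. \tag{1}$$

**Definition 4.2 (Losses).** For $0<\alpha<1$, the affinity of the centered Gaussian densities $\varphi_\Sigma$ and $\varphi_{\hat\Sigma}$ is
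$$A_\alpha=\int\varphi_\Sigma^\alpha\,\varphi_{\hat\Sigma}^{1-\alpha}=\prod_i x_i^{\alpha/2}(1-\alpha+\alpha x_i)^{-1/2}.$$

- The *$\alpha$-divergence loss* is $1-A_\alpha$. For $\alpha=\frac12$ it is the squared Hellinger distance.
- A *Rényi mixture* is a loss $\int\sum_i\psi_\alpha(x_i)\,\mu(d\alpha)$, where $\mu$ is a finite nonzero positive measure on $(0,1)$ and
$$\psi_\alpha(x)=\frac{\log(1-\alpha+\alpha x)-\alpha\log x}{\alpha(1-\alpha)}.$$

A point mass $\mu$ gives a multiple of $-\log A_\alpha$, that is, a Rényi divergence. Since $x\psi_\alpha'(x)=(x-1)/(1-\alpha+\alpha x)$ integrates over $\alpha$ to $\log x$, the choice $\mu=2\,d\alpha$ gives the *geodesic loss*
$$\sum_i\log^2x_i=\big\|\log(\Sigma^{-1/2}\hat\Sigma\,\Sigma^{-1/2})\big\|_F^2 .$$

The minimax value is a case of the theorem of Kiefer (1957). Appendix A recalls the argument.

**Proposition 4.3 (Minimax value).** *For the losses of Definition 4.2, the minimax risk is the minimum of $r(\Phi):=\mathbb E\,\mathcal L(T\Phi T^\top)$ over positive definite $\Phi$.*

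## 5 Alignment through Spectral Separation

By equivariance we may take $\Sigma=\mathrm{diag}(\sigma_1\ge\dots\ge\sigma_p)$. The risk depends only on the ratios $q_i=\sigma_{i+1}/\sigma_i$. Write $S=\Sigma^{1/2}C\Sigma^{1/2}$ and $F=\Sigma^{-1/2}H\Lambda^{1/2}$. Then $C\sim W_p(n,I)$ and
$$FF^\top=C,\qquad F^\top F=G,\qquad F^\top\Sigma F=\Lambda. \tag{2}$$
We now allow some ratios to vanish.

**Definition 5.1 (Aligned factor).** The zeros of $q\in[0,1]^{p-1}$ cut $\{1,\dots,p\}$ into intervals, called *clusters*. For a cluster $b$, let $\Sigma_b$ be the diagonal matrix with first entry $1$ and the ratios prescribed by $q$. An *aligned factor* $F(q,C)$ is a block lower triangular matrix $F$ such that $FF^\top=C$ and each $F_{bb}^\top\Sigma_bF_{bb}$ is diagonal with nonincreasing entries.

If no ratio vanishes, this is the factor in (2). If $q=0$, it is the Cholesky factor $T$, up to column signs.

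**Proposition 5.2 (Clustered alignment).** *Fix $q\in[0,1]^{p-1}$ and let $C\sim W_p(n,I)$.*

1. *Almost surely, $F(q,C)$ is unique up to column signs, and $F(q',C)\to F(q,C)$ up to column signs as $q'\to q$ within $(0,1]^{p-1}$.*
2. *Signs can be chosen so that the blocks of $F(q,C)$ are independent, with i.i.d. $\mathcal N(0,1)$ entries below the diagonal blocks. For $b=\{k+1,\dots,k+m\}$, the matrix $F_{bb}^\top F_{bb}$ is the matrix $G$ of (1) for a $W_m(n-k,\Sigma_b)$ observation.*

Letting $q'\to0$ and using Fatou's lemma gives, for every continuous nonnegative invariant loss,
$$\sup_\Sigma R^\circ_d(\Sigma)\ge R_d^\triangle. \tag{3}$$
The conjecture asks for the reverse inequality.

## 6 A Maximum Principle for the Risk

### 6.1 Terminology and statement

For a symmetric matrix variable $G$, set $\partial_{ii}=\partial/\partial G_{ii}$ and $\partial_{ij}=\frac12\partial/\partial G_{ij}$ for $i\ne j$. Let $\nabla=(\nabla_{ij})$ denote the same derivatives in the precision matrix $\Theta=\Sigma^{-1}$. With $\Omega=e_ie_j^\top-e_je_i^\top$, define
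$$X_{ij}\ell(G)=\frac{d}{dt}\Big|_{t=0}\ell(e^{-t\Omega}Ge^{t\Omega}),\qquad \mathcal A=\sum_{a,b,c}\Theta_{ab}\nabla_{bc}\nabla_{ca}.$$
The operator $\mathcal A$ is elliptic, because its symbol at a symmetric matrix $E$ is $\mathrm{tr}(\Theta E^2)$.

**Definition 6.1.** A $C^2$ function $\ell$ on positive definite matrices is *regular* if:

- it is invariant under conjugation by diagonal sign matrices;
- the derivatives of order $0,1,2$ of $A\mapsto\ell(G^{1/2}AG^{1/2})$ at $A=I$ are bounded by a polynomial in $\mathrm{tr}\,G$.

**Theorem 6.2 (Risk identity).** *Let $S\sim W_m(\nu,\Theta^{-1})$ with $\nu\ge m$, let $G$ be as in (1), and let $\ell$ be regular. Then $R(\Theta)=\mathbb E\,\ell(G)$ is $C^2$, and*
$$\Big(\mathcal A-\frac{\nu-m-1}{2}\,\mathrm{tr}\nabla\Big)R=\sum_{i<j}\mathbb E\Big[\frac{l_il_j}{l_i-l_j}\;\partial_{ij}X_{ij}\ell(G)\Big]. \tag{4}$$

At a local maximum of $R$, the left side of (4) is at most zero. A positive right side therefore excludes local maxima. Applying this inside each cluster gives case (b) of our main result.

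**Theorem 6.3 (Separated spectra are least favorable).** *Assume one of the following:*

- *(a) the loss is an $\alpha$-divergence, and $n\ge p$;*
- *(b) the loss is a Rényi mixture, and $n\ge p-1+\sqrt{3p-5}$.*

*Then for all weights $d_1\le\dots\le d_p$,*
$$\sup_\Sigma R^\circ_d(\Sigma)=R^\triangle_d .$$
*In case (b), if $d$ is not constant and $R_d^\triangle<\infty$, then $R^\circ_d(\Sigma)<R^\triangle_d$ for every $\Sigma$.*

**Remark 6.4 (Role of the sample size).** Once $k$ leading eigenvalues have separated, the next cluster sees a loss averaged over $k$ Cholesky columns. Positivity in (4) has to survive this averaging. We show that it does when $(n-k)(n-k+1)\ge3n$, and taking $k=p-2$ gives the condition in (b).

## 7 Applications

It remains to show that the optimal triangular weights are nondecreasing. Appendix E does this, and the conjecture follows.

**Corollary 7.1 (Minimaxity).** *Assume (a) or (b), and that the minimax risk is finite. Then it equals $R^\triangle_{d^*}$ for some $d_1^*\le\dots\le d_p^*$, and the spectral estimator $\hat\Sigma^\circ_{d^*}$ is minimax.*

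Finiteness is automatic for the $\alpha$-divergence, Rényi and geodesic losses. The weights $d^*$ depend only on $n$, $p$ and the loss.

The separated limit also leads to a negative answer. By (3), only optimal triangular weights can make a spectral estimator minimax, so it suffices to test those weights at one matrix $\Sigma$.

**Theorem 7.2 (Failure under quadratic loss).** *Consider the loss $\mathrm{tr}(\hat\Sigma^{-1}\Sigma-I)^2$. There are $p_0$ and $\varepsilon>0$ such that, whenever $p\ge p_0$ and $p+4\le n\le(1+\varepsilon)p$, no estimator $\hat\Sigma^\circ_d$ is minimax. In particular, the Krishnamoorthy–Gupta estimator for this loss is not minimax.*

**Remark 7.3 (Prediction).** Let $x\sim\mathcal N(0,\Sigma)$ be a new observation, and let $h_i$ be the columns of $H$. Lemma D.3 shows that $\sum_{i\le k}(h_i^\top x)^2/l_i$ is stochastically at most $\frac{k}{n-k+1}F_{k,n-k+1}$. Hotelling's threshold therefore remains valid when the $k$ directions are the leading sample principal components.

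## 8 Closed-Form Checks

We ran no simulations. The two main formulas can be checked by hand in small cases.

**Risk identity.** Take $m=2$, $\nu=3$ and $\ell(G)=G_{22}$. At $\Theta=\mathrm{diag}(1+t,1-t)$ one finds $R=1+t^2+O(t^4)$, so the left side of (4) equals $2$ at $\Theta=I$. The right side is $\mathbb E[l_1l_2/(l_1-l_2)]=2$.

**Averaging over Cholesky columns.** In formula (8) below, take $k=1$, $p=3$, $G=I$, $n>4$ and $\Delta\to0$. Both sides tend to $(n-1)/(n-2)$.

## 9 Discussion and Conclusion

Separation-induced alignment is an asymptotic statement. Combined with a maximum principle, it yields a sharp bound at every finite spectrum. This proves the Krishnamoorthy–Gupta conjecture in all dimensions for the geodesic, Rényi and $\alpha$-divergence losses, under the stated sample sizes. Theorem 7.2 shows that convexity of the loss in the estimated precision matrix is not enough.

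Two cases remain unsettled. For Rényi mixtures, our proof does not cover $p\le n<p-1+\sqrt{3p-5}$. We also do not decide the conjecture for the quadratic covariance loss $\mathrm{tr}(\Sigma^{-1}\hat\Sigma-I)^2$.

## References

- Bru, M.-F. Wishart processes. *J. Theoret. Probab.* 4, 1991.
- Dey, D. K. and Srinivasan, C. Estimation of a covariance matrix under Stein's loss. *Ann. Statist.* 13, 1985.
- Donoho, D., Gavish, M., and Johnstone, I. Optimal shrinkage of eigenvalues in the spiked covariance model. *Ann. Statist.* 46, 2018.
- Emerson, W. R. and Greenleaf, F. P. Covering properties and Følner conditions for locally compact groups. *Math. Z.* 102, 1967.
- Fiedler, M. Bounds for the determinant of the sum of Hermitian matrices. *Proc. Amer. Math. Soc.* 30, 1971.
- Haas, N., Gatine, F., Cosse, A. M., and Bouraoui, Z. Why deep Jacobian spectra separate: depth-induced scaling and singular-vector alignment. arXiv:2602.12384, 2026.
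- Haff, L. R. An identity for the Wishart distribution with applications. *J. Multivariate Anal.* 9, 1979.
- James, W. and Stein, C. Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.*, 1961.
- Kiefer, J. Invariance, minimax sequential estimation, and continuous time processes. *Ann. Math. Statist.* 28, 1957.
- Krishnamoorthy, K. and Gupta, A. K. Improved minimax estimation of a normal precision matrix. *Canad. J. Statist.* 17, 1989.
- Ledoit, O. and Wolf, M. Shrinkage estimation of large covariance matrices: keep it simple, statistician? *J. Multivariate Anal.* 186, 2021.
- Marchenko, V. A. and Pastur, L. A. Distribution of eigenvalues for some sets of random matrices. *Mat. Sb.* 72, 1967.
- Perron, F. On a conjecture of Krishnamoorthy and Gupta. *J. Multivariate Anal.* 62, 1997.
- Sheena, Y. On minimaxity of some orthogonally invariant estimators of bivariate normal dispersion matrix. *J. Japan Statist. Soc.* 32, 2002.
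- Sheena, Y. On minimaxity of the normal precision matrix estimator of Krishnamoorthy and Gupta. *Statistics* 37, 2003.
- Sheena, Y. and Takemura, A. Asymptotic distribution of Wishart matrix for block-wise dispersion of population eigenvalues. arXiv:math/0609275, 2006.
- Smith, S. T. Covariance, subspace, and intrinsic Cramér–Rao bounds. *IEEE Trans. Signal Process.* 53, 2005.
- Takemura, A. An orthogonally invariant minimax estimator of the covariance matrix of a multivariate normal population. *Tsukuba J. Math.* 8, 1984.
- Takemura, A. and Sheena, Y. Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. *J. Multivariate Anal.* 94, 2005.
- von Rosen, D. Moments for the inverted Wishart distribution. *Scand. J. Statist.* 15, 1988.

## A Proof of Proposition 4.3

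The estimator $L\Phi L^\top$ has constant risk $r(\Phi)$. This gives the upper bound.

Let $\eta$ be a right Haar measure on the group of lower triangular matrices with positive diagonal. Fix $\epsilon>0$ and a compact subset $K$ of positive measure. The group is solvable, hence amenable, so there is a compact $N$ with $0<\eta(NK^{-1})\le(1+\epsilon)\eta(N)$ (Emerson & Greenleaf, 1967). Put $r_K(\Phi)=\mathbb E[1_{T\in K}\,\mathcal L(T\Phi T^\top)]$.

Write an arbitrary estimator as $L\Phi(L)L^\top$. If $\Sigma=AA^\top$ with $A$ in the group, then $L=AT$ and the loss is $\mathcal L(T\Phi(AT)T^\top)$. Average the risk over $A\in NK^{-1}$, and keep only the event $\{T\in K,\ AT\in N\}$. By right invariance, the average is at least $\inf r_K/(1+\epsilon)$.

Our losses are continuous and tend to their supremum when $(x_i)$ leaves every compact subset of $(0,\infty)^p$. Hence $r_K$ and $r$ extend to lower semicontinuous functions on the one-point compactification of the cone, with values $\mathbb P(T\in K)\sup\mathcal L$ and $\sup\mathcal L$ at infinity. As $K$ exhausts the group, $r_K\uparrow r$, so compactness gives $\min r_K\uparrow\min r$. The minimum is attained at a finite $\Phi$ because $r\le\sup\mathcal L$. ∎

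## B Proof of Proposition 5.2

Let $C=TT^\top$ and let $F$ be an aligned factor. The matrix $T^{-1}F$ is orthogonal and block triangular, hence block diagonal. So $F=T\,\mathrm{diag}(O_b)$, where $O_b$ diagonalizes $T_{bb}^\top\Sigma_bT_{bb}$ in decreasing order. Conversely, every such product is an aligned factor. The matrices $T_{bb}^\top\Sigma_bT_{bb}$ have simple spectrum almost surely, which gives uniqueness.

Choose $O_b$ as a function of $T_{bb}$. Multiplication by $O_b$ preserves the conditional law of the Gaussian blocks below $T_{bb}$. Moreover $T_{bb}T_{bb}^\top\sim W_m(n-k,I)$, and $F_{bb}$ satisfies (2) for this matrix and $\Sigma_b$. This proves statement 2.

For convergence, fix $C$ and let $q'\to q$ through positive ratios. The factors $F'=F(q',C)$ are bounded, with bounded inverses. Pass to a subsequence along which $F'\to F$. Since $S\preceq\|C\|\Sigma$,
$$\sum_i\sigma_i(F'_{ij})^2=l_j\le\|C\|\sigma_j .$$
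Thus $F_{ij}=0$ whenever $i$ lies in an earlier cluster than $j$.

Now restrict the identity $\Sigma F'=(F')^{-\top}\Lambda$ to the diagonal block $b=\{k+1,\dots,k+m\}$, and divide by $\sigma_{k+1}$. The ratios $l_j/\sigma_{k+1}$, $j\in b$, are bounded. Along a further subsequence we obtain
$$\Sigma_bF_{bb}=(F^{-\top})_{bb}\Lambda_b=F_{bb}^{-\top}\Lambda_b,$$
with $\Lambda_b$ diagonal and nonincreasing. Every limit point is therefore an aligned factor for $q$. ∎

## C Proof of Theorem 6.2

Put $u(G)=e^{-\mathrm{tr}\,G/2}\ell(G)$, $P=H\Lambda^{1/2}$ and $w_{ij}=l_il_j/(l_i-l_j)$. In spectral coordinates, the Wishart density gives $R=c\,(\det\Theta)^{\nu/2}J$ for a constant $c$, where
$$J(\Theta)=\int u(P^\top\Theta P)\,\varrho(l)\,dl\,dH,\qquad \varrho(l)=\prod_il_i^{(\nu-m-1)/2}\prod_{i<j}(l_i-l_j).$$
The integral is over $l_1>\dots>l_m>0$ and Haar measure on $O(m)$. Below, $\int$ stands for integration against $\varrho\,dl\,dH$.

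**Integrability.** For $\Theta$ in a compact set, $G=P^\top\Theta P$ lies between two constant multiples of $\Lambda$. By regularity, the quantities
$$u,\qquad \sqrt{l_il_j}\,\partial_{ij}u,\qquad\sqrt{l_il_jl_al_b}\,\partial_{ij}\partial_{ab}u$$
are bounded and decay exponentially in $l_1$. Also $|G_{ij}|\le\mathrm{const}\cdot\sqrt{l_il_j}$. So every integrand below is bounded by an exponentially decaying function times $1+\sum_{i<j}l_i/(l_i-l_j)$, which is integrable against $\varrho$. In particular, we may differentiate $J$ twice under the integral.

**Chain rule.** Let $\mathcal E_{ij}=\sum_aG_{ia}\partial_{aj}$. The variation $P\mapsto P(I+te_ie_j^\top)$ acts on functions of $G$ as $2\mathcal E_{ij}$. Consequently
$$X_{ij}=2(\mathcal E_{ij}-\mathcal E_{ji}),\qquad l_i\,\partial/\partial l_i=\mathcal E_{ii}.$$
Since $\nabla=P\,\partial\,P^\top$ and $P^\top P=\Lambda$,
$$\mathrm{tr}\nabla J=\int\sum_il_i\partial_{ii}u,\qquad \mathcal AJ=\int\sum_{i,j}l_i\,\mathcal E_{ji}\partial_{ij}u .$$

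**Off-diagonal terms.** The variation $H\mapsto He^{t\Omega}$ acts as $2(l_il_j)^{-1/2}(l_j\mathcal E_{ij}-l_i\mathcal E_{ji})$ and preserves Haar measure. So $l_j\mathcal E_{ij}-l_i\mathcal E_{ji}$, applied to any $C^1$ function of $G$, integrates to zero over $H$. We have
$$l_i\mathcal E_{ji}+l_j\mathcal E_{ij}=w_{ij}X_{ij}-\frac{l_i+l_j}{l_i-l_j}\,(l_j\mathcal E_{ij}-l_i\mathcal E_{ji}).$$
The pair $i<j$ therefore contributes $\int w_{ij}X_{ij}\partial_{ij}u$ to $\mathcal AJ$.

**Diagonal terms.** We integrate $l_i^2\frac{\partial}{\partial l_i}(\partial_{ii}u)$ by parts. The density vanishes where two eigenvalues meet, and the boundary term at $l_m=0$ is $O(l_m^{(\nu-m+1)/2})$. Using $l_i^2/(l_i-l_j)=l_i+w_{ij}$, we get
$$\int l_i\mathcal E_{ii}\partial_{ii}u=-\int\Big(\frac{\nu+m+1}{2}\,l_i+\sum_{j\ne i}w_{ij}\Big)\partial_{ii}u .$$

**Conclusion.** We have $w_{ji}=-w_{ij}$ and $\partial_{ij}X_{ij}=X_{ij}\partial_{ij}-\partial_{ii}+\partial_{jj}$. Adding the terms gives
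$$\Big(\mathcal A+\frac{\nu+m+1}{2}\mathrm{tr}\nabla\Big)J=\sum_{i<j}\int w_{ij}\,\partial_{ij}X_{ij}u=\sum_{i<j}\int w_{ij}\,e^{-\mathrm{tr}\,G/2}\,\partial_{ij}X_{ij}\ell. \tag{5}$$
The last step holds because $X_{ij}$ and $\partial_{ij}$ both annihilate $\mathrm{tr}\,G$.

Taking $\ell=1$ shows that the operator in (5) annihilates $v=(\det\Theta)^{-\nu/2}$. Finally, substitute $cJ=vR$ in (5), and use $\nabla v=-\frac\nu2\Theta^{-1}v$ together with
$$\mathcal A(vR)=v\mathcal AR+R\mathcal Av+2\,\mathrm{tr}(\Theta\,\nabla v\,\nabla R).$$
This gives (4). ∎

## D Proof of Theorem 6.3

By (3), only the upper bound and its strictness remain to be proved.

### D.1 Integration by parts for Cholesky factors

For $1\le k<n$, let $\tau_1,\dots,\tau_k\in\mathbb R^k$ be the rows of $T_k$. Define
$$\xi_c=\frac{n-k}{(n-c)(n-c+1)},\qquad\text{so that}\qquad\sum_{c=1}^k\xi_c=\frac kn,\qquad \max_c\xi_c=\frac1{n-k+1}.$$

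**Lemma D.1.** *Let $z\sim\mathcal N(0,I_k)$ be independent of $T_k$, and put $V=T_k^\top T_k+zz^\top$. Let $f(V,z)\in\mathbb R^k$ be smooth near the set $\{V\succeq zz^\top\}$, and let $f'$ be its Jacobian in $z$ at fixed $V$. If $f$ and $f'$ are bounded on that set, then*
$$\mathbb E[z^\top f]=\sum_c\xi_c\,\mathbb E[\tau_c^\top f'\tau_c].$$

*Proof.* Put $\Xi=T_k^\top\mathrm{diag}(\xi)T_k$. Then $\mathbb E\,\Xi=I$, because $(n-c+1)\xi_c+\sum_{e>c}\xi_e=1$ for every $c$.

For a small symmetric matrix $M$, write $I+M=AA^\top$ with $A$ lower triangular with positive diagonal. The density of $T_k$ is proportional to $\prod_cT_{cc}^{n-c}e^{-\|T_k\|_F^2/2}$. After tilting it by $e^{-\mathrm{tr}(MT_k^\top T_k)/2}$, the matrix $T_kA$ has the original law of $T_k$. The tilted mean of $\Xi$ is therefore $A^{-\top}A^{-1}=(I+M)^{-1}$.

Tilting $z$ by $e^{-z^\top Mz/2+b^\top z}$ gives it mean $(I+M)^{-1}b$. Hence the lemma holds for $f=a\,e^{-\mathrm{tr}(MV)/2+b^\top z}$, for all $a,b\in\mathbb R^k$.

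Analytic continuation extends this to imaginary $(M,b)$. Fourier inversion then gives the identity for smooth compactly supported $f$. Cutoffs and dominated convergence give the general case. ∎

### D.2 Positivity inside a cluster

Fix $\Delta=\mathrm{diag}(\delta_1,\dots,\delta_p)\succ0$ and integers $k\ge0$, $m\ge2$ with $k+m\le p$. For a positive definite $m\times m$ matrix $G$, indexed by $k+1,\dots,k+m$, choose a square $Y$ with $Y^\top Y=G$. Set
$$F=\begin{pmatrix}T_k&0&0\\ Z&Y&0\\U_1&U_2&U_3\end{pmatrix},\qquad \bar\ell(G)=\mathbb E\log\det(\Delta+F^\top F). \tag{6}$$
The random blocks are independent. The blocks $Z,U_1,U_2$ have i.i.d. $\mathcal N(0,1)$ entries, and $U_3$ has moments of all orders. Rotation invariance of $Z$ shows that $\bar\ell$ does not depend on the choice of $Y$.

**Lemma D.2.** *The function $\bar\ell$ is regular. If $(n-k)(n-k+1)\ge3n$, then for all $i<j$ in the block, $\partial_{ij}X_{ij}\bar\ell$ equals $\delta_i-\delta_j$ times a strictly positive function.*

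*Proof.* Let $\Gamma=(\Delta+F^\top F)^{-1}\preceq\Delta^{-1}$. Taking $Y=A^{1/2}G^{1/2}$ and using this bound gives the polynomial estimates in Definition 6.1. Sign invariance follows from the symmetry of $U_2$.

*Step 1: the rotation.* Replace $Y$ by $Ye^{t\Omega}$. We may replace $U_2$ by $U_2e^{t\Omega}$ at the same time, since this preserves its law. The combined effect on (6) is to replace $\Delta$ by $e^{t\Omega}\Delta e^{-t\Omega}$. Hence
$$X_{ij}\bar\ell=-2(\delta_i-\delta_j)\,\mathbb E\,\Gamma_{ij}. \tag{7}$$
It remains to show that $-2\partial_{ij}\mathbb E\,\Gamma_{ij}>0$.

*Step 2: the derivative.* Write $a\odot b=ab^\top+ba^\top$, and let $D_E$ denote the derivative with respect to $F^\top F$ in the direction $E$. We view $\mathbb R^k$ as a subspace of $\mathbb R^p$.

Choose $Y$ with one row equal to $\rho e_i^\top$, $\rho>0$. An upper triangular factor, with the index $i$ ordered last, has this property. The corresponding row of $F$ is $z+\rho e_i$, with $z\sim\mathcal N(0,I_k)$. Adding $(t/\rho)e_j$ to this row changes $G$ by $t\,e_i\odot e_j+O(t^2)$. Therefore
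$$2\partial_{ij}\mathbb E\,\Gamma_{ij}=\mathbb E\big[D_{e_i\odot e_j}\Gamma_{ij}+\rho^{-1}D_{z\odot e_j}\Gamma_{ij}\big].$$
The first term inside the expectation is $-Q$, where $Q:=\Gamma_{ii}\Gamma_{jj}+\Gamma_{ij}^2>0$. If $k=0$ there is no second term, and the proof is complete.

For $k\ge1$, the matrix $F^\top F$ equals $V+\rho\,z\odot e_i$ plus terms independent of $(T_k,z)$. Condition on those terms and apply Lemma D.1 with $f_a=D_{e_a\odot e_j}\Gamma_{ij}$:
$$\rho^{-1}\mathbb E\,D_{z\odot e_j}\Gamma_{ij}=\sum_c\xi_c\,\mathbb E\,D_{\tau_c\odot e_i}D_{\tau_c\odot e_j}\Gamma_{ij}.$$
Put $a_c=\tau_c^\top\Gamma e_i$, $b_c=\tau_c^\top\Gamma e_j$ and $g_c=\tau_c^\top\Gamma\tau_c$. Expanding $D_ED_{E'}\Gamma=\Gamma E\Gamma E'\Gamma+\Gamma E'\Gamma E\Gamma$ gives
$$-2\partial_{ij}\mathbb E\,\Gamma_{ij}=\mathbb E\Big[Q-\sum_c\xi_c\big(g_cQ+a_c^2\Gamma_{jj}+b_c^2\Gamma_{ii}+4a_cb_c\Gamma_{ij}\big)\Big]. \tag{8}$$

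*Step 3: a pointwise bound.* Since $\Gamma^{-1}\succ\sum_c\tau_c\tau_c^\top$, we have $g_c<1$ and $\sum_c\Gamma\tau_c\tau_c^\top\Gamma\preceq\Gamma$. Put
$$x_c=\frac{a_c}{\sqrt{\Gamma_{ii}}},\qquad y_c=\frac{b_c}{\sqrt{\Gamma_{jj}}},\qquad r=\frac{\Gamma_{ij}}{\sqrt{\Gamma_{ii}\Gamma_{jj}}}.$$
After changing the signs of $r$ and of all $y_c$ if needed, we may assume $0\le r\le1$. The matrix inequality gives $\sum_c(x_c\pm y_c)^2\le2(1\pm r)$. Moreover,
$$x^2+y^2+4rxy=\tfrac{1+2r}{2}(x+y)^2+\tfrac{1-2r}{2}(x-y)^2 .$$
It follows that
$$\sum_c\xi_c(x_c^2+y_c^2+4rx_cy_c)\le\frac{(1+2r)(1+r)+(1-2r)_+(1-r)}{n-k+1}\le\frac{3(1+r^2)}{n-k+1}.$$
The last inequality reads $r^2\le1$ when $r\le\frac12$, and $(1-r)(2-r)\ge0$ otherwise.

Since $Q=\Gamma_{ii}\Gamma_{jj}(1+r^2)$, the integrand in (8) is strictly larger than
$$\Big(1-\frac kn-\frac3{n-k+1}\Big)Q\ge0. \qquad ∎$$

### D.3 Proof of case (b)

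The hypothesis on $n$ is equivalent to $(n-p+2)(n-p+3)\ge3n$. So Lemma D.2 applies for every $k\le p-2$.

Assume first that $\delta_1>\dots>\delta_p>0$, and define
$$\mathcal R(q)=\mathbb E\log\det\big(\Delta+F(q,C)^\top F(q,C)\big),\qquad q\in[0,1]^{p-1}.$$
The integrand lies between $\log\det\Delta$ and $p\log(\delta_1+\mathrm{tr}\,C)$. By Proposition 5.2, the value of $\mathcal R$ at each point is its limit along the dense set $(0,1]^{p-1}$. Hence $\mathcal R$ is continuous and has a maximizer $q$.

Suppose that $q\neq0$. Let $b=\{k+1,\dots,k+m\}$ be the first cluster with $m\ge2$. The earlier clusters are singletons, so $F(q,C)$ has the form (6) with an independent block $Y=F_{bb}$.

Let $R(\Theta)=\mathbb E\,\bar\ell(G)$ be the risk in the $W_m(n-k,\Theta^{-1})$ model. Each value of $R$ is a value of $\mathcal R$, obtained by changing the ratios inside $b$. Also $R(\Sigma_b^{-1})=\mathcal R(q)$. So $R$ has a maximum at an interior point of the cone, where the left side of (4) is at most zero. By Lemma D.2 the right side is positive, which is a contradiction. Thus $q=0$, and for every $\Sigma$,
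$$\mathbb E\log\det(\Delta+G)\le\mathbb E\log\det(\Delta+T^\top T). \tag{9}$$

By continuity, (9) holds whenever $\delta_1\ge\dots\ge\delta_p>0$. If $\delta$ is not constant, the inequality is strict. Indeed, equality would give an interior maximum, and the same contradiction arises with $k=0$ and $m=p$.

Finally, take $\Delta=\frac{1-\alpha}{\alpha}D^{-1}$. If $x_i$ are the eigenvalues of $DG$, then
$$\alpha(1-\alpha)\sum_i\psi_\alpha(x_i)=\log\det(\Delta+G)-\alpha\log\det G+(1-\alpha)\log\det D+p\log\alpha. \tag{10}$$
The determinant $\det G=\det C$ has the same law as $\det(T^\top T)$. So (9) compares the two risks for each $\alpha$. Integrating against $\mu$ by Tonelli's theorem completes the proof. ∎

### D.4 Proof of case (a)

We use the leave-one-out device of adding a new observation to the sample.

**Lemma D.3.** *Let $S\sim W_p(\nu,\Sigma)$ with real $\nu>p-1$, and let $x\sim\mathcal N(0,\Sigma)$ be independent of $S$. For an orthogonal matrix $O$ with first $k$ columns $O_k$, put*
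$$u_k(O)=x^\top O_k(O_k^\top SO_k)^{-1}O_k^\top x .$$
*Then $(u_k(H))_{k\le p}$ is bounded coordinatewise by a vector that has the law of $(u_k(I))_{k\le p}$.*

*Proof.* Let $S_+=S+xx^\top$, and let $H_+$ be its matrix of ordered eigenvectors. Then
$$1+u_k(O)=\frac{\det(O_k^\top S_+O_k)}{\det(O_k^\top SO_k)}.$$
These determinants are the Rayleigh quotients of $\wedge^kS_+$ and $\wedge^kS$ at the wedge of the columns of $O_k$. The numerator is largest at $O=H_+$, and the denominator is largest at $O=H$. Hence $u_k(H)\le u_k(H_+)$ for all $k$.

Given $S_+$, the vector $\zeta=S_+^{-1/2}x$ has a rotation invariant density, proportional to $(1-|\zeta|^2)^{(\nu-p-1)/2}$ on the unit ball. Moreover,
$$(1+u_k(O))^{-1}=1-|\Pi_k\zeta|^2,$$
where $\Pi_k$ is the orthogonal projection onto the range of $S_+^{1/2}O_k$. These ranges form a complete flag. The law of $(u_k(O))_k$ is therefore the same for every $O$ that is a function of $S_+$. Take $O=H_+$ and $O=I$. ∎

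Put $\delta_k=1/d_k$ and $\delta_{p+1}=0$. Summation by parts gives
$$x^\top\hat\Sigma^{-1}x=\sum_k(\delta_k-\delta_{k+1})u_k(O),$$
with $O=H$ for $\hat\Sigma_d^\circ$ and $O=I$ for $\hat\Sigma_d^\triangle$. The coefficients are nonnegative. By Lemma D.3, this quadratic form is stochastically smaller for the spectral estimator.

Both estimators have determinant $\det S\det D$. For either of them,
$$A_\alpha=\alpha^{-p/2}\big(\det D\,\det(\Sigma^{-1}S)\big)^{-(1-\alpha)/2}\;\mathbb E_x\exp\Big(-\frac{1-\alpha}{2\alpha}\,x^\top\hat\Sigma^{-1}x\Big).$$
In the expectation over $S$, the determinant factor changes the degrees of freedom from $n$ to $\nu=n-1+\alpha>p-1$, up to a common constant. The stochastic ordering for this $\nu$ shows that $\mathbb EA_\alpha$ is at least as large for the spectral estimator. ∎

## E Proofs of the Applications

### E.1 Proof of Corollary 7.1

By Proposition 4.3 and Theorem 6.3, it suffices to find a minimizer of $r$ that is diagonal with nondecreasing entries.

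**Case (a).** For $\Sigma=I$ and $\hat\Sigma=T\Phi T^\top$, substitute $x=T\phi$ in the integral defining $A_\alpha$:
$$\mathbb EA_\alpha\propto(\det\Phi)^{-(1-\alpha)/2}\int e^{-(1-\alpha)\phi^\top\Phi^{-1}\phi/2}\;\mathbb E\big[(\det T)^\alpha e^{-\alpha|T\phi|^2/2}\big]\,d\phi .$$
Put $s_c=\phi_1^2+\dots+\phi_c^2$ and $\nu_c=n+\alpha-c+1$. Up to a constant, row $c$ of $T$ contributes the factor $(1+\alpha s_{c-1})^{(\nu_c-1)/2}(1+\alpha s_c)^{-\nu_c/2}$. The inner expectation is therefore proportional to
$$(1+\alpha s_p)^{-\nu_p/2}\prod_{c<p}(1+\alpha s_c)^{-1}=\mathbb E\,e^{-\phi^\top W\phi/2}.$$
Here $W$ is diagonal, with $W_{ii}=\sum_{c\ge i}\gamma_c$ for suitable independent Gamma variables $\gamma_c$. Thus
$$\mathbb EA_\alpha\propto(\det\Phi)^{-(1-\alpha)/2}\;\mathbb E\det\big((1-\alpha)\Phi^{-1}+W\big)^{-1/2}.$$

Fiedler (1971) proved that $\det(A+B)\ge\prod_i(a_i+b_i)$ for positive definite matrices with decreasingly ordered eigenvalues $a_i$ and $b_i$. The entries of $W$ are decreasing. So replacing $\Phi$ by the diagonal matrix of its increasingly ordered eigenvalues does not decrease $\mathbb EA_\alpha$.

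**Case (b), diagonality.** Let $A\#B$ be the matrix geometric mean. It commutes with congruences and with exterior powers, and $\|A\#B\|^2\le\|A\|\|B\|$. Hence the log-eigenvalues of $A\#B$ are majorized by the average of the ordered log-eigenvalues of $A$ and $B$. Since $t\mapsto\psi_\alpha(e^t)$ is convex,
$$r(\Phi\#\Phi')\le\tfrac12\big(r(\Phi)+r(\Phi')\big).$$

For a diagonal sign matrix $E$, the matrix $ETE$ has the law of $T$, so $r(E\Phi E)=r(\Phi)$. If $\Phi$ is a minimizer, then $\Phi\#(E\Phi E)$ is a minimizer that commutes with $E$. It also commutes with every sign matrix that commuted with $\Phi$. Applying this to each coordinate reflection in turn gives a diagonal minimizer.

**Case (b), ordering.** By (10), it suffices to show that putting two unequal adjacent entries of $\Delta$ in decreasing order strictly lowers $\mathbb E\log\det(\Delta+T^\top T)$.

Use (6) with $m=2$ at these two indices. Relabel them $1,2$, and let $\bar\ell$ correspond to the order $\delta_1>\delta_2$. The opposite order gives $\bar\ell(G^*)$, where $G^*$ is $G$ with its diagonal entries exchanged.

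The function $X_{12}\bar\ell$ is odd in $G_{12}$, so by Lemma D.2 it has the sign of $G_{12}$. Also $X_{12}G_{22}=2G_{12}$. Among matrices with a given spectrum, $\bar\ell$ is therefore a strictly increasing function of $G_{22}$.

When $F=T$, the block $Y$ is lower triangular, with density proportional to $Y_{11}^{n-k-1}Y_{22}^{n-k-2}e^{-\|Y\|_F^2/2}$. The map $Y\mapsto G=Y^\top Y$ has Jacobian $4Y_{11}Y_{22}^2$. So $G$ has density $\omega(G)/G_{22}$, where $\omega$ depends only on the spectrum. Consequently
$$\mathbb E\bar\ell(G)-\mathbb E\bar\ell(G^*)=\frac12\int\big(\bar\ell(G)-\bar\ell(G^*)\big)\Big(\frac1{G_{22}}-\frac1{G_{11}}\Big)\omega(G)\,dG<0. \qquad ∎$$

### E.2 Proof of Theorem 7.2

It suffices to derive a contradiction along any sequence with $p\to\infty$, $n\ge p+4$ and $n/p\to1$ for which some $\hat\Sigma^\circ_d$ is minimax.

**The triangular risk.** Put $\delta_i=1/d_i$, $B=T^{-1}T^{-\top}$, $b_i=\mathbb EB_{ii}$ and $a_{ij}=\mathbb EB_{ij}^2$. Then
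$$R_d^\triangle=p-2\sum_i\delta_ib_i+\sum_{i,j}\delta_i\delta_ja_{ij}. \tag{11}$$
The leading $k\times k$ block of $B$ has the spectrum of an inverse $W_k(n,I)$ matrix. The inverse Wishart moments (von Rosen, 1988) give
$$\sum_{i\le k}b_i=\frac{k}{n-k-1},\qquad\sum_{i,j\le k}a_{ij}=\frac{k(n-1)}{(n-k)(n-k-1)(n-k-3)}. \tag{12}$$
In particular, $b_i=\frac{n-1}{(n-i)(n-i-1)}$.

Minimaxity and (3) give
$$R_d^\triangle\le\sup_\Sigma R_d^\circ(\Sigma)\le\inf_{d'}R^\triangle_{d'}.$$
So $\delta$ minimizes (11) over positive vectors. Optimality under scaling of $\delta$ shows that all three quantities equal $p-s$, where $s=\sum_i\delta_ib_i\le p$.

Now compare $\delta$ with multiples of the indicator of $\{i\le k\}$, which are limits of positive vectors. For $k=\lfloor p/2\rfloor$, (12) gives
$$s\ge\frac{k(n-k)(n-k-3)}{(n-1)(n-k-1)}=\Big(\frac14+o(1)\Big)p.$$

**The risk at the identity.** Take $\Sigma=I$. The empirical distribution function of $\sqrt{l_i/n}$ converges uniformly, in probability, to that of the density $\frac1\pi\sqrt{4-t^2}$ on $[0,2]$ (Marchenko & Pastur, 1967). This density is at most $2/\pi$. Hence, uniformly in $i$,
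$$1-\frac ip\le\frac2\pi\sqrt{\frac{l_i}n}+o_{\mathbb P}(1).$$

For $i\le0.97p$ we have $nb_i=(1+o(1))(1-i/p)^{-2}$. Since $\pi^2/4>2.4$, with probability tending to one $l_ib_i\ge2.4$ for all such $i$. On that event,
$$\sum_i\Big(1-\frac{\delta_i}{l_i}\Big)^2\ge\sum_{i\le0.97p}\Big(1-\frac{2\delta_i}{l_i}\Big)\ge0.97p-1-\frac56s .$$
The loss is nonnegative, so for large $p$,
$$R_d^\circ(I)-(p-s)\ge\frac s6-0.03p-o(p)\ge\Big(\frac1{24}-0.03-o(1)\Big)p>0 .$$
This contradicts $\sup_\Sigma R^\circ_d(\Sigma)=p-s$.

**The Krishnamoorthy–Gupta weights.** These weights minimize (11) over all of $\mathbb R^p$. We check that they are positive, so that the argument above covers them.

Row $i$ of $T$ is independent of the earlier rows. This gives, for $j<i$,
$$a_{ij}=\frac{\sum_{c<i}a_{cj}}{n-i-1},\qquad b_i=\frac{1+\sum_{c<i}b_c}{n-i-1}.$$
Together with (12), these recursions yield $a_{ij}=b_ib_jg_j$ for $j<i$ and $a_{jj}=b_j^2(g_j+\kappa_j)$, where, with $v=n-j$,
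$$g_j=\frac{v-1}{(n-1)(v-2)}\Big(\frac{n-3}{v-3}+\frac{j-1}{v+1}\Big),\qquad \kappa_j=\frac{v-1}{(n-1)(v-2)}\Big(\frac{(n-3)(v-1)}{v-3}-\frac{j-1}{v+1}\Big).$$
Thus $\kappa_j>0$, and $g_j$ is positive and increasing in $j$.

In the variables $y_i=\delta_ib_i$, the normal equations are $\kappa_iy_i+\sum_jg_{\min(i,j)}y_j=1$. Subtracting consecutive equations gives
$$\kappa_iy_i=\kappa_{i+1}y_{i+1}+(g_{i+1}-g_i)\sum_{j>i}y_j .$$
All $y_i$ therefore have the sign of $y_p$, and the normal equations force this sign to be positive. ∎
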